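# Entrywise Shrinkage in Graphical Models Loses a Factor of the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the individual entries of a sparse precision matrix can be estimated by combining the Gaussian likelihood with a prior or penalty that treats all off-diagonal entries alike. For well-conditioned matrices with at most $d\le\sqrt{n/\log p}$ nonzero entries per row, regression based estimators have maximum norm error of order $\sqrt{\log p/n}$. We construct one sub-Gaussian distribution on which the spectrally constrained MAP estimator has error at least of order $d\sqrt{\log p/n}$, simultaneously for all concave penalties. This covers the Lasso, SCAD, MCP, $\ell_0$ and spike-and-slab Lasso penalties, even when an oracle tunes them. A matching upper bound shows that the factor $d$ is sharp over the class considered. For Gaussian data, we prove the same lower bound for the full posterior under every prior that is exchangeable in the off-diagonal entries, unless that posterior already fails in spectral or Frobenius norm.

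*Keywords:* precision matrix estimation, spike-and-slab priors, non-convex penalties, maximum norm, posterior contraction, lower bounds

## 1 Introduction

In a Gaussian graphical model, each off-diagonal entry of the precision matrix measures the conditional dependence between two variables. Scientific conclusions usually concern particular pairs of variables, so the entrywise maximum norm is a natural loss. Throughout, $n$ is the sample size, $p$ is the dimension, $d$ bounds the number of nonzero entries in a row, and
$$\lambda=\sqrt{\log p/n}.$$

The *regression based approach* is well understood in this loss. Over matrices with bounded spectrum, Ren et al. (2015) identified the Gaussian minimax rate as $\max\{\lambda,d\lambda^2\}$. Janková and van de Geer (2017, Theorem 2) attained this rate for sub-Gaussian vectors whenever $d\lambda^2\to0$.

The *likelihood based approach* includes the graphical Lasso (Friedman et al., 2008) and its non-convex variants (Fan et al., 2009). Its entrywise guarantees use further assumptions, such as irrepresentability (Ravikumar et al., 2011) or a minimal signal strength (Loh and Wainwright, 2017).

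Bayesian methods commonly give the same shrinkage prior to each off-diagonal entry (Wang, 2012; Banerjee and Ghosal, 2015; Li et al., 2019), and their contraction theory mostly concerns the Frobenius norm. Gan, Narisetty and Liang (2019) went further with BAGUS, the MAP estimator under a spike-and-slab Lasso prior truncated to a spectral norm ball. They state an entrywise bound that requires neither irrepresentability nor a minimal signal strength. They present it as giving the rate $\lambda$ under a bounded spectral norm, whereas CLIME (Cai et al., 2011) needs bounded absolute column sums. However, their bound contains a factor $M_{\Gamma^0}$ that the spectrum does not control. It is natural to ask whether a finer analysis, better tuning or a better prior could remove this factor.

In this paper, we show that the factor is a property of entrywise shrinkage itself. Our contributions are as follows.

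- We give a well-conditioned sub-Gaussian example with unit variances on which **every** concave penalty has entrywise error at least of order $\min\{1,d\lambda\}$. These estimators therefore need $n\gg d^2\log p$ for entrywise consistency, although $n\gg d\log p$ suffices for the problem.
- We prove a matching upper bound over graphs whose connected components have at most $d$ vertices, a class that contains our examples. BAGUS attains it with suitable hyperparameters.
- For Gaussian data, we show that **no** prior that is exchangeable in the off-diagonal entries gives a posterior with the usual Frobenius rate, spectral norm consistency and entrywise error $o(d\lambda)$. The prior need not be independent across entries, unimodal or sparse.

Section 2 defines the procedures and the example. Section 3 states the results and compares them with earlier work, and Section 4 concludes. Proofs are in the appendices.

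### Notation

For a matrix $A$, we write $\|A\|_\infty=\max|a_{ij}|$ and $\|A\|_1=\sum|a_{ij}|$. The Frobenius norm, spectral norm and maximum absolute row sum are $\|A\|_F$, $\|A\|_2$ and $|||A|||_\infty$. The true covariance and precision matrices are $\Sigma^0$ and $\Theta^0$, and $S^0$ is the support of $\Theta^0$. With $\Gamma^0=\Sigma^0\otimes\Sigma^0$, put
$$M_{\Sigma^0}=|||\Sigma^0|||_\infty,\qquad M_{\Gamma^0}=|||(\Gamma^0_{S^0S^0})^{-1}|||_\infty .$$
The constant $C$ may change from line to line. "With high probability" means with probability tending to one.

## 2 Entrywise Regularization for Graphical Models

We observe independent, identically distributed, centered vectors $Y_1,\dots,Y_n\in\mathbb R^p$. Let $S=n^{-1}\sum Y_iY_i^T$ and
$$L(\Theta)=\operatorname{tr}(S\Theta)-\log\det\Theta,\qquad \mathcal M_B=\{\Theta\succ0:\|\Theta\|_2\le B\}.$$
As in Gan et al. (2019), the Gaussian likelihood $e^{-nL(\Theta)/2}$ is used whether or not the data are Gaussian.

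### 2.1 Bayesian Formulation

Call a measure or a function on symmetric matrices *exchangeable* if it is invariant under all permutations of the entries $(\theta_{ij})_{i<j}$, with the diagonal held fixed. An exchangeable measure $\mu$, truncated to $\mathcal M_B$, gives the posterior
$$\Pi(d\Theta\mid Y)\propto e^{-nL(\Theta)/2}\,\mathbf 1(\Theta\in\mathcal M_B)\,\mu(d\Theta).\tag{1}$$
We only require the normalizing constant to be positive and finite. Examples are the Bayesian graphical Lasso, the graphical horseshoe, and continuous or point-mass spike-and-slab priors, with arbitrary hyperpriors on their global parameters.

### 2.2 The Penalized Likelihood Perspective

Let $\mathcal R$ be the set of nondecreasing functions $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(0)=0$ and $\rho(t)/t$ is nonincreasing. It contains all concave penalties. Every $\rho\in\mathcal R$ satisfies
$$\rho(s+t)\le\rho(s)+\rho(t),\qquad \rho(\lambda)\min\{1,t/\lambda\}\le\rho(t)\le\rho(\lambda)(1+t/\lambda).\tag{2}$$
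A *MAP estimator* $\tilde\Theta$ is any global minimizer over $\mathcal M_B$ of
$$\Phi(\Theta)=L(\Theta)+\tau\operatorname{tr}\Theta+\sum_{i\ne j}\rho(|\theta_{ij}|).\tag{3}$$

BAGUS corresponds to $\rho(t)=n^{-1}\log\{\pi(0)/\pi(t)\}$, where
$$\pi(t)=\frac{\eta}{2v_1}e^{-|t|/v_1}+\frac{1-\eta}{2v_0}e^{-|t|/v_0},\qquad v_1>v_0>0.$$
This penalty is concave and lies between $t/(nv_1)$ and $t/(nv_0)$. In our scaling, the theory for BAGUS takes $\tau=O(\lambda)$.

### 2.3 Two Weakly Coupled Stars

Gan et al. (2019) use a star graph to separate the spectral norm from the column sum norm. Our example couples two stars.

Take hubs $1$ and $2$ and disjoint sets $A_1,A_2$ of $m$ leaves each. Put $V_i=\{i\}\cup A_i$ and $a_i=m^{-1/2}\mathbf 1_{A_i}$. For $0<\beta\le1/16$, define a correlation matrix on $V_1\cup V_2$ by
$$\Sigma_*=I+\tfrac12\sum_{i=1}^2(e_ia_i^T+a_ie_i^T)+\beta(a_1a_2^T+a_2a_1^T),\qquad \Theta_*=\Sigma_*^{-1}.$$

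In the orthonormal system $(e_1,a_1,a_2,e_2)$, the matrix $\Sigma_*$ acts as the tridiagonal matrix $T$ with unit diagonal and off-diagonal $(\frac12,\beta,\frac12)$. It is the identity on the orthogonal complement. Hence the spectrum of $\Theta_*$ lies in $[16/25,16/7]$. Since $\det T=9/16-\beta^2$, we have
$$\|(\Sigma_*)_{V_1V_2}\|_\infty=\frac\beta m,\qquad |(\Theta_*)_{12}|=|(T^{-1})_{14}|=\frac{4\beta}{9-16\beta^2}\ge\frac{4\beta}9.\tag{4}$$
Thus the precision entry joining the hubs exceeds every covariance between the two stars by a factor of order $m$.

## 3 Theoretical Results

### 3.1 Conditions

**(A1)** As $n\to\infty$, we have $(\log p)^7=o(n)$ and $p\ge n^\gamma$ for a fixed $\gamma>1$. The integer $d\ge4$ may depend on $n$.

**(A2)** The bound $B\ge10$ is fixed, and $0\le\tau\le1/100$.

Let $\mathcal G(d)$ be the set of precision matrices with spectrum in $[1/2,8]$ whose graph has no connected component with more than $d$ vertices. In $\Sigma_*$ we take
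$$\nu=\frac{1-1/\gamma}{4},\qquad \delta=\frac{\sqrt\nu}8,\qquad m=\min\{\lfloor d/2\rfloor-1,\lfloor1/\lambda\rfloor\},\qquad\beta=\delta m\lambda .$$
Then $n\le p^{1-4\nu}$ and, for large $n$, $\beta\ge\delta\min\{1,d\lambda\}/5$. We use two models, both with $\Theta^0\in\mathcal G(d)$.

**Model 1.** Fix $\kappa\ge1$ and let $Y=(X,\xi Z)$. Here $X\sim N(0,\Sigma_*)$, $Z\sim N(0,I_{p-2m-2})$ and $\xi$ are independent. The scalar $\xi$ equals $\sqrt\kappa$ with probability $1/\kappa$ and is zero otherwise.

In this model $\Theta^0=\operatorname{diag}(\Theta_*,I)$ and all variances equal one. Every unit-length linear combination of $Y$ is sub-Gaussian with variance proxy $\max\{2,\kappa\}$. The case $\kappa=1$ is Gaussian.

**Model 2.** The vector $Y$ is Gaussian and $\Theta^0=\operatorname{diag}(\Theta_*,\dots,\Theta_*,8I)$, with $\lfloor p/(2d)\rfloor$ copies of $\Theta_*$.

### 3.2 Lower and Upper Bounds

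**Theorem 1 (Lower bound for all concave penalties).** *Assume (A1) and (A2). There are constants $c_0,c_1>0$ depending only on $\gamma$, and $C_1$ depending only on $B$, with the following property. In Model 1 with any fixed $\kappa\ge1$, with high probability, the following hold simultaneously for all $\rho\in\mathcal R$, all $\tau$ and all MAP estimators.*

*(i) If $\rho(\lambda)\ge C_1\lambda^2$, then $\tilde\theta_{12}=0$, although $|\theta^0_{12}|\ge c_0\min\{1,d\lambda\}$.*

*(ii) If $\rho(\lambda)\le c_1\sqrt\kappa\,\lambda^2$, then $\max_j|\tilde\theta_{jj}-\theta^0_{jj}|\ge1$.*

*In particular, for any fixed $\kappa\ge(C_1/c_1)^2$, with high probability*
$$\inf_{\rho,\tau,\tilde\Theta}\|\tilde\Theta-\Theta^0\|_\infty\ \ge\ c_0\min\Big\{1,\ d\sqrt{\frac{\log p}n}\Big\}.\tag{5}$$

The infimum is taken after the data are drawn. Hence (5) covers BIC, cross-validation, empirical Bayes, and an oracle that knows $\Theta^0$ and designs the whole function $\rho$.

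A penalty strong enough to remove noise disconnects the two stars, and so deletes the strong edge between the hubs. A weaker penalty overfits the remaining variables. The multiplier $\xi$ serves only to make these two ranges overlap.

If the constraint $\|\Theta\|_2\le B$ is dropped, a minimizer either lies in $\mathcal M_B$, so that the theorem applies, or has spectral error at least $B-3$.

The next result shows that the order in (5) is attained.

**Theorem 2 (Matching upper bound).** *Let $\Theta^0\in\mathcal G(d)$ and $B\ge10$. Suppose that, for some $K,K'\ge1$,*
$$\|S-\Sigma^0\|_\infty\le K\lambda,\qquad 0\le\tau\le K\lambda,\qquad K^2B^2\lambda^2\le\rho(\lambda)\le K'\lambda^2,$$
*where $\rho\in\mathcal R$. Then every MAP estimator satisfies, with $C=C(K,K',B)$,*
$$\|\tilde\Theta-\Theta^0\|_\infty\le\|\tilde\Theta-\Theta^0\|_2\le C\min\{1,d\lambda\},\qquad\|\tilde\Theta-\Theta^0\|_F\le C\sqrt{pd}\,\lambda .$$

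For sub-Gaussian data, the condition on $S$ holds with high probability when $K$ is large enough. For BAGUS, the condition on $\rho$ holds if $K^2B^2\lambda\le1/(nv_1)<1/(nv_0)\le K'\lambda$.

Consider $\mathcal G(d)$ with a sufficiently large fixed bound on the sub-Gaussian norm. By Theorems 1 and 2, the best entrywise rate among the estimators (3) is exactly $\min\{1,d\lambda\}$.

We now turn to Gaussian data and remove all assumptions on the shape of the prior.

**Theorem 3 (Lower bound for all exchangeable priors).** *Assume (A1), $d\to\infty$ and $d\lambda\to0$, and let $10\le B\le\infty$. Writing $\Delta=\Theta-\Theta^0$, define*
$$\mathcal E=\Big\{\Theta:\ \|\Delta\|_\infty\le c\,d\lambda,\quad \|\Delta\|_2\max\Big(1,\frac{\|\Delta\|_F}{\sqrt{pd}\,\lambda}\Big)\le c\Big\}.$$
*There is $c>0$, depending only on $\gamma$, such that in Model 2 both of the following hold with high probability.*

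*(i) Every posterior of the form (1) satisfies $\Pi(\mathcal E\mid Y)\le p^{-cd^2}$.*

*(ii) For every exchangeable function $\mathcal P$, no minimizer of $L+\mathcal P$ over $\mathcal M_B$ with finite objective value belongs to $\mathcal E$.*

Model 2 has $s\asymp pd$ edges, so $\sqrt{pd}\,\lambda$ is the usual Frobenius rate $\sqrt{(p+s)\log p/n}$. Any procedure that attains this rate and is consistent in spectral norm satisfies the second inequality in $\mathcal E$. The estimators of Theorem 2 are examples. If such a procedure is exchangeable, it must violate the first inequality.

### 3.3 Comparison with Existing Results

**The bound for BAGUS.** Theorem 2 of Gan et al. (2019) states an error of order $M_{\Gamma^0}\lambda$. In our example no entry of $T^{-1}-I$ vanishes, so each connected component is a complete graph and $M_{\Gamma^0}=|||\Theta^0|||_\infty^2$. Moreover $|(T^{-1})_{12}|\ge2/3$, which gives $|||\Theta^0|||_\infty\asymp\sqrt m$.

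The right side of (5) is therefore of order $M_{\Gamma^0}\lambda$, and **no concave penalty can remove the factor $M_{\Gamma^0}$**. This is also the order of the CLIME bound $|||\Theta^0|||_\infty^2\lambda$.

In fact, bounding the two constants in the theory for BAGUS already imposes the assumption of CLIME, because
$$|||\Theta^0|||_\infty\le M_{\Gamma^0}M_{\Sigma^0}\quad\text{for every }\Theta^0.$$
To see this, note that $A=\Theta^0e_ie_i^T$ is supported on $S^0$ and that $\Sigma^0A\Sigma^0=e_ie_i^T\Sigma^0$. Thus $A_{S^0}=(\Gamma^0_{S^0S^0})^{-1}(e_ie_i^T\Sigma^0)_{S^0}$, and taking $\ell_1$ norms gives the claim.

We do not rely on their upper bound, since its arXiv statement needs a further condition. It allows $\eta=1/2$, bounded $v_1/v_0$, and $1/(nv_1)\le C_3\lambda$ with any $C_3>0$. These choices give $\rho(\lambda)\le(C_3+o(1))\lambda^2$. For small $C_3$, Theorem 1(ii) with $\kappa=1$ and $d=4$ shows that the global MAP estimator is inconsistent. Their passage from a local to a global minimizer uses a convexity calculation in which the factor $1/v_0-1/v_1$ should be squared.

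**Other upper bounds.** When $d\lambda\le1$, the estimator of Janková and van de Geer (2017) has error $O_P(\lambda)$ in both of our models. The factor $d$ is therefore due to the method. Our examples contain edges of size a small multiple of $\lambda$, so there is no conflict with results that assume a minimal signal strength.

**Other lower bounds.** The closest result in spirit is that of Zhang, Wainwright and Jordan (2017), who treat coordinate-separable penalties in linear regression. They show that some local minimizers predict poorly on an ill-conditioned design. Our bounds concern global minimizers and posteriors in well-conditioned models. Bellec (2018) gives lower bounds for convex penalties in regression, and also distinguishes overfitting from bias. Heinävaara et al. (2016) exhibit failures of graph recovery under the $\ell_1$ penalty. We know of no earlier entrywise lower bound for precision matrices that separates all concave penalties, or all exchangeable priors, from the minimax rate.

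## 4 Conclusion

Unequal shrinkage reduces the bias that a penalty places directly on a large entry. It does not remove the bias that this entry inherits from many small entries that are set to zero. In a precision matrix, the inherited bias can be $d$ times the noise level, whatever the shape of the concave penalty.

Some cases remain outside our results. For Gaussian data, Theorem 1 leaves the range $c_1<\rho(\lambda)/\lambda^2<C_1$, where we only have the alternative given by Theorem 3. We do not treat arbitrary local modes, $G$-Wishart priors, or priors on partial correlations.

## Appendix A: Proofs of the Main Theorems

We use three lemmas, which are proved in Appendix B. The first extends to concave penalties the sufficiency part of the screening rule for the graphical Lasso (Witten et al., 2011; Mazumder and Hastie, 2012).

**Lemma 1.** *Let $U$ be a set of indices.*

*(a) Let $\Theta\in\mathcal M_b$, and obtain $\Theta^\circ$ by setting $F=\Theta_{UU^c}$ and its transpose to zero. Then $\Theta^\circ\in\mathcal M_b$ and $\log\det\Theta^\circ-\log\det\Theta\ge\|F\|_F^2/b^2$.*

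*(b) Let $K,B\ge1$. If $\|S_{UU^c}\|_\infty\le K\lambda$ and $\rho(\lambda)\ge K^2B^2\lambda^2$, then every MAP estimator has $\tilde\Theta_{UU^c}=0$.*

The second lemma produces a sparse matrix that has a large determinant and nearly annihilates the sample.

**Lemma 2.** *Assume (A1) and fix $\kappa\ge1$. Let $Z$ be a $k\times2N$ standard Gaussian matrix, where $2N/p\to1$ and $n/(2\kappa)\le k\le n$. With high probability there is a symmetric matrix $Q$ such that*
$$0\prec Q\preceq3I,\qquad\det Q\ge1,\qquad\operatorname{tr}(ZQZ^T)\le kN/100,$$
*and $Q$ has at most $Cpk/\log p$ nonzero entries. The constant $C$ depends only on $\gamma$.*

The third lemma says that the likelihood of any matrix in $\mathcal E$ can be increased by rearranging its entries.

**Lemma 3.** *In the setting of Theorem 3, let $c$ be sufficiently small. With high probability there is a family $\mathcal S$ of at most $pn2^{d^2}$ permutations of the off-diagonal positions, depending only on the data, with the following property. For every $\Theta\in\mathcal E$, some $\sigma\in\mathcal S$ satisfies*
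$$\sigma\Theta\in\mathcal M_{10},\qquad L(\sigma\Theta)\le L(\Theta)-\beta^2/200.\tag{6}$$

**Proof of Theorem 1.** Let $k$ be the number of observations with $\xi\ne0$. Then $\kappa k/n\to1$ in probability. None of the events below depends on $\rho$ or $\tau$.

*Step 1: strong penalties.* By (4) and Gaussian concentration, $\|S_{V_1V_2}\|_\infty\le C\lambda$ with high probability. For $j\notin V_1\cup V_2$, the variable $s_{jj}$ is distributed as $(\kappa/n)\chi^2_k$ given $k$. So all these $s_{jj}$ are at most $2$ with high probability.

Given the observations of such a coordinate $j$, we have $s_{ij}\sim N(0,s_{jj}/n)$ for $i\in V_1$. A union bound gives $\|S_{V_1V_1^c}\|_\infty\le K\lambda$ with high probability, where $K\ge1$ is an absolute constant that does not depend on $\kappa$. Lemma 1(b) and (4) prove (i), with $C_1=K^2B^2$ and $c_0=4\delta/45$.

*Step 2: a cheap perturbation.* Let $J$ be a largest subset of $(V_1\cup V_2)^c$ of even size $2N$. Since $m\le1/\lambda$, we have $2N/p\to1$. Given the multipliers, $S_{JJ}=(\kappa/n)Z^TZ$ with $Z$ as in Lemma 2. Take $Q$ from that lemma and pad it with zeros.

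On the event $k\le2n/\kappa$, we have $\operatorname{tr}(SQ)\le p/100$, and $Q$ has at most $Cp/(\kappa\lambda^2)$ nonzero entries. As $\|Q\|_F\le3\sqrt p$, the Cauchy–Schwarz inequality gives $\|Q\|_1\le Cp/(\sqrt\kappa\lambda)$. By (2),
$$\sum_{i\ne j}\rho(|q_{ij}|)\le\frac{Cp\,\rho(\lambda)}{\sqrt\kappa\,\lambda^2}\le\frac p{100}$$
under the hypothesis of (ii), provided that $c_1=c_1(\gamma)$ is small. Also $\tau\operatorname{tr}Q\le3p/100$.

*Step 3: weak penalties.* The matrix $\Theta'=(\tilde\Theta+Q)/1.3$ lies in $\mathcal M_B$, because $B\ge10$. Each term of $\Phi$ other than $-\log\det$ is subadditive, and does not increase when a positive definite argument is divided by $1.3$. Hence $\Phi(\tilde\Theta)\le\Phi(\Theta')$ implies
$$\log\det(\tilde\Theta+Q)-\log\det\tilde\Theta\le p\log1.3+0.05p<0.32p.\tag{7}$$

The left side equals $\log\{\det(\Xi+Q_{JJ})/\det\Xi\}$, where $\Xi\preceq\tilde\Theta_{JJ}$ is the Schur complement of $\tilde\Theta_{J^cJ^c}$. Suppose that $\tilde\theta_{jj}\le2$ for all $j\in J$. Hadamard's inequality gives $(\det\Xi)^{1/(2N)}\le2$. Minkowski's determinant inequality gives
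$$\det(\Xi+Q_{JJ})^{1/(2N)}\ge(\det\Xi)^{1/(2N)}+1 .$$
The left side of (7) is then at least $2N\log1.5$, which exceeds $0.4p$ for large $n$. This is a contradiction. So some $j\in J$ has $\tilde\theta_{jj}>2$, while $\theta^0_{jj}=1$. This proves (ii).

If $c_1\sqrt\kappa\ge C_1$, every $\rho$ falls under (i) or (ii), and (5) follows. ∎

**Proof of Theorem 2.** Apply Lemma 1(b) to each connected component $V$ of the true graph. This shows that $\tilde\Theta$ is block diagonal along these components. Put $\Delta=\tilde\Theta-\Theta^0$ and $x=\|\Delta_{VV}\|_F$.

Replacing $\tilde\Theta_{VV}$ by $\Theta^0_{VV}$ is feasible and cannot decrease $\Phi$. The Hessian of $-\log\det$ is at least $B^{-2}$ on $\mathcal M_B$, so (2) yields
$$\begin{aligned}\frac{x^2}{2B^2}&\le\big|\operatorname{tr}\{(S-\Sigma^0+\tau I)_{VV}\Delta_{VV}\}\big|+\sum_{i\ne j\in V}\rho(|\Delta_{ij}|)\\&\le(2K+K')|V|\lambda x+K'|V|^2\lambda^2 .\end{aligned}$$
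Thus $x\le C|V|\lambda$. The conclusions follow from $|V|\le d$, $\sum_V|V|^2\le pd$ and $\|\Delta\|_2\le B$. ∎

**Proof of Theorem 3.** Work on the event of Lemma 3. Part (ii) follows from (6), since $\mathcal P(\sigma\Theta)=\mathcal P(\Theta)$.

For (i), let $\mathcal E_\sigma$ be the set of $\Theta\in\mathcal E$ that satisfy (6) for a given $\sigma$. The map $\sigma$ preserves $\mu$ and sends $\mathcal E_\sigma$ into $\mathcal M_B$. Therefore
$$\int_{\mathcal E_\sigma}e^{-nL/2}\,d\mu\le e^{-n\beta^2/400}\int_{\mathcal M_B}e^{-nL/2}\,d\mu .$$
Summing over $\sigma\in\mathcal S$ gives
$$\Pi(\mathcal E\mid Y)\le pn2^{d^2}p^{-\delta^2m^2/400}.$$
Since $m\sim d/2\to\infty$ and $n\le p$, this is at most $p^{-cd^2}$ for small $c$ and large $n$. ∎

## Appendix B: Other Proofs

**Proof of Lemma 1.** The diagonal blocks of $\Theta$ have spectrum in $(0,b]$, so $\Theta^\circ\in\mathcal M_b$. With $M=\Theta_{UU}^{-1/2}F\,\Theta_{U^cU^c}^{-1/2}$,
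$$\log\det\Theta^\circ-\log\det\Theta=-\log\det(I-MM^T)\ge\|M\|_F^2\ge\|F\|_F^2/b^2 .$$

For (b), part (a) gives
$$\Phi(\Theta)-\Phi(\Theta^\circ)\ge\sum_{i\in U,\,j\notin U}\psi(|\theta_{ij}|),\qquad \psi(t)=\frac{t^2}{B^2}-2K\lambda t+2\rho(t).$$
If $0<t\le\lambda$, then $\rho(t)\ge K\lambda t$ by (2), so $\psi(t)>0$. If $t>\lambda$, then $\psi(t)\ge-K^2B^2\lambda^2+2\rho(\lambda)>0$. Hence a minimizer has $F=0$. ∎

**Proof of Lemma 2.** We use three published results.

- *Gaussian hypercontractivity* (Nelson, 1973). Let $g\sim N(0,1)$ and let $h$ have coefficients $\alpha_l$ in the orthonormal Hermite basis. For $0<\varrho\le1$, we have $\sum_l\alpha_l^2\varrho^l\le(E|h(g)|^{1+\varrho})^{2/(1+\varrho)}$.
- *Matrices with independent rows* (Vershynin, 2012, Theorem 5.48). If an $N\times N$ matrix $A$ has independent rows $A_i$ with common second moment matrix $\Psi$, then $E\|A\|_2^2\le2N\|\Psi\|_2+C\log N\cdot E\max_i\|A_i\|^2$.
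- *Spectral sparsification* (Batson, Spielman and Srivastava, 2012). Let $M=\sum x_ix_i^T$ with $x_i\in\mathbb R^{2N}$, and let $0<\zeta<1$. There are weights $w_i\ge0$, at most $CN/\zeta^2$ of them nonzero, such that $(1-\zeta)M\preceq\sum w_ix_ix_i^T\preceq(1+\zeta)M$.

Step 2 below separates the linear Hermite term of a kernel matrix, an idea used by Cheng and Singer (2013). Matrix terms written $o(1)$ are small in spectral norm, in probability.

*Step 1: Gaussian estimates.* Write $Z=(Z_1,Z_2)$, where the two $k\times N$ blocks have columns $z_i$ and $z_j'$. Put $\omega_j=z_j'/\|z_j'\|$ and $\epsilon_n=\sqrt{\log p/k}$. Standard concentration bounds give, with high probability:

- all column norms are $\sqrt k(1+O(\epsilon_n))$;
- $|\omega_j^T\omega_{j'}|\le C\epsilon_n$ for $j\ne j'$;
- $Z_l/\sqrt N=U_l+o(1)$ for $l=1,2$, where $U_l$ has orthonormal rows.

The last statement uses $k=o(N)$. The matrix $G=(z_i^T\omega_j)_{i,j}$ therefore satisfies $(\sqrt k/N)G=U_1^TU_2+o(1)$.

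*Step 2: keeping only the largest entries.* Let $q=p^{-\nu}$ and define $u$ by $P(|g|>u)=q$, so that $u^2\sim2\nu\log p$. Put
$$h(x)=\operatorname{sign}(x)\mathbf 1(|x|>u),\qquad\alpha=E\,gh(g)\in[uq,1],\qquad\bar h(x)=h(x)-\alpha x .$$
We apply these functions to matrices entry by entry.

Let $\varrho=1/\log(1/q)$. For standard normal variables $g,g'$ with correlation $r$, where $|r|\le\varrho$, hypercontractivity gives
$$|E\bar h(g)\bar h(g')|\le\sum_{l\ge3}\alpha_l^2|r|^l\le(|r|/\varrho)^3q^{2/(1+\varrho)}\le e^2q^2(|r|/\varrho)^3 .$$
For $|r|\le C\epsilon_n$, this is $O(q^2(\log p)^{9/2}k^{-3/2})$. It is therefore $o(\alpha^2/k)$, because $(\log p)^7=o(k)$.

Condition on a value of $Z_2$ satisfying Step 1. The rows of $\bar h(G)$ are independent, and their second moment matrix has norm at most $1+o(N\alpha^2/k)$. Their largest squared length has expectation at most $CN\log p$. Since $N\alpha^2/k\ge p^{2\nu}$ for large $n$,
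$$E\big(\|\bar h(G)\|_2^2\mid Z_2\big)\le CN\log^2p+o(N^2\alpha^2/k)=o(N^2\alpha^2/k).$$
Consequently,
$$H:=\frac{\sqrt k}{\alpha N}\,h(G)=U_1^TU_2+o(1).\tag{8}$$

Each column of $H$ has a $\operatorname{Bin}(N,q)$ number of nonzero entries. For row $i$, write $G_{ij}=G'_{ij}\|z_i\|/\|z_j'\|$. The variables $G'_{ij}=z_i^Tz_j'/\|z_i\|$, $j\le N$, are independent and standard normal. A nonzero entry requires $|G'_{ij}|>u(1-C\epsilon_n)$, which has probability $(1+o(1))q$ because $u^2\epsilon_n\to0$.

By Chernoff's bound, with high probability all rows and columns of $H$ have at most $2Nq$ nonzero entries. Their absolute sums are then at most $b:=2\sqrt k/u$.

*Step 3: sparsification.* Set $\varepsilon=1/700$ and
$$A=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad A_0=\begin{pmatrix}0&U_1^TU_2\\U_2^TU_1&0\end{pmatrix}.$$
The matrix
$$M=\sum_{i<j}|A_{ij}|\,(e_i+\operatorname{sign}(A_{ij})e_j)(e_i+\operatorname{sign}(A_{ij})e_j)^T$$
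has off-diagonal part $A$, and $\|M\|_2\le2b$. Sparsify it with $\zeta=\varepsilon/(8b)$, and let $\tilde A$ be the off-diagonal part of the result.

Then $\tilde A$ has at most $CNb^2\le Cpk/\log p$ nonzero entries. Removing the diagonal at most doubles a spectral norm, so $\|\tilde A-A\|_2\le4b\zeta=\varepsilon/2$. By (8), $\|\tilde A-A_0\|_2\le\varepsilon$ with high probability.

Take $Q=(1+2\varepsilon)I-\tilde A$. The eigenvalues of $A_0$ are $1$ and $-1$, each with multiplicity $k$, and $0$. So the spectrum of $Q$ lies in $[\varepsilon,3]$, and
$$\det Q\ge\varepsilon^k(1+\varepsilon)^{2N-k}\ge1 .$$
Finally, $U=(U_1,U_2)$ satisfies $UA_0=U$ and $\|U\|_2^2=2$. Hence $\|UQU^T\|_2\le6\varepsilon$, and $\operatorname{tr}(ZQZ^T)\le kN(6\varepsilon+o(1))\le kN/100$. ∎

**Proof of Lemma 3.** We move the entries that join two stars to pairs of independent variables with large sample covariances. Constants $C$ depend only on $\gamma$, and all $o(\cdot)$ terms are uniform over $\Theta\in\mathcal E$. Note that $\beta\sim\delta d\lambda/2\to0$.

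*Step 1: the permutations.* Let $J$ index the block $8I$, so that $|J|\ge p/2$. Put $\ell=(m+1)^2$, which satisfies $\ell\le d^2=o(n)$. By Gaussian concentration, with high probability $\|S-\Sigma^0\|_\infty\le C\lambda$, and every copy $V=V_1\cup V_2$ of the two stars satisfies
$$\|S_{VV}-\Sigma_*\|_F\le C\sqrt{d(d+\log p)/n}=o(\beta).\tag{9}$$

Fix distinct vertices $w_1,\dots,w_\ell\in J$, and let $J'$ be the rest of $J$. Given the observations of coordinate $w_r$, the variables $s_{w_rj}$, $j\in J'$, are independent centered Gaussians. Their variance is $s_{w_rw_r}/(8n)$, which is at least $1/(65n)$ for all $r$ with high probability. Each of them then exceeds $\delta\lambda$ with probability at least $p^{-65\delta^2/2-o(1)}\ge p^{-\nu}$.

Since $p^{1-\nu}\ge np^{3\nu}$, Chernoff's bound gives the following with high probability. For every $r$ and each sign $\varsigma$, at least $4n$ vertices $j\in J'$ satisfy $\varsigma s_{w_rj}\ge\delta\lambda$.

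For each $t\le n$, $r\le\ell$ and sign $\varsigma$, choose such a vertex $j(t,r,\varsigma)$. We require triples that share $t$ or share $r$ to receive different vertices. A greedy choice works, because fewer than $2\ell+2n<4n$ vertices are forbidden at each stage.

A member of $\mathcal S$ is specified by a copy $V$, an index $t$ and signs $\varsigma_1,\dots,\varsigma_\ell$. For every $r$, it exchanges the $r$-th position of $V_1\times V_2$ with the position $\{w_r,j(t,r,\varsigma_r)\}$. Thus $|\mathcal S|\le pn2^\ell$.

*Step 2: choosing a permutation.* Fix $\Theta\in\mathcal E$. There are at least $p/(4d)$ copies, so for one of them the block $D=\Theta_{VV^c}=\Delta_{VV^c}$ satisfies $\|D\|_F^2\le4d\|\Delta\|_F^2/p$. For this copy, put $F=\Theta_{V_1V_2}$ and $f=\|F\|_F$.

Since $\Sigma_*$ is within $\beta$ of a block diagonal matrix in spectral norm, $\|\Theta^0_{V_1V_2}\|_2=O(\beta)$. By (4) and the definition of $\mathcal E$, for small $c$,
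$$f\ge\frac{4\beta}9-cd\lambda\ge\frac\beta3,\qquad\|D\|_2\|D\|_F\le2cd\lambda\le Ccf,\qquad\|F\|_2\le c+o(1).\tag{10}$$

Let $\Theta_1$ be $\Theta$ with $F$ and its transpose set to zero. For small $c$ we have $\Theta_1\succeq I/2$. In row $w_r$, the squared off-diagonal entries of $\Theta$ and of $\Theta_1^{-1}$ then sum to at most $5$. Averaging over $t$ gives an index $t$ with
$$\sum_{r,\varsigma}\Big\{\theta_{w_r,j(t,r,\varsigma)}^2+(\Theta_1^{-1})_{w_r,j(t,r,\varsigma)}^2\Big\}\le\frac{5\ell}n=o(\beta^2).\tag{11}$$
Choose $\varsigma_r$ opposite to the sign of the $r$-th entry of $F$, and arbitrarily if that entry is zero. This specifies $\sigma$.

Write $\sigma\Theta=\Theta_1+E_1+E_2$. The symmetric matrix $E_1$ holds the entries of $F$ at their new positions. These positions form a matching in $J$, so $\|E_1\|_2=\|F\|_\infty$ and $\|E_1\|_F^2=2f^2$. The matrix $E_2$ moves the displaced entries into $V_1\times V_2$. By (11), $\|E_2\|_F=o(\beta)$.

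Every matrix on the polygonal path through $\Theta$, $\Theta_1$, $\Theta_1+E_1$ and $\sigma\Theta$ is within $4c$ of $\Theta^0$ in spectral norm. For small $c$, each such matrix has the following properties:

- its spectrum lies in $[1/2,9]$;
- its $VV$ block has norm at most $3$;
- the $JJ$ block of its inverse has norm at most $1/6$.

In particular, $\sigma\Theta\in\mathcal M_{10}$. We now bound the change in $L$ along the three segments.

*Step 3: removing $F$.* Let $R=D\,\Theta_{V^cV^c}^{-1}D^T$. By (10), $\|R\|_F\le Ccf$. For $0\le x\le1$, define
$$\phi(x)=\log\det\{(\Theta_1)_{VV}-xR\}-\log\det\{\Theta_{VV}-xR\}.$$
The Schur complement formula gives $\phi(1)=\log\det\Theta_1-\log\det\Theta$, and Lemma 1(a) gives $\phi(0)\ge f^2/9$.

Both matrices in braces dominate $I/2$, and they differ by $\sqrt2f$ in Frobenius norm. Hence $|\phi'(x)|\le4\sqrt2f\|R\|_F\le Ccf^2$. Using (4) and (9) for the trace term, we obtain
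$$L(\Theta_1)-L(\Theta)\le2\delta\lambda\|F\|_1-\big(\tfrac19-Cc-o(1)\big)f^2.\tag{12}$$

*Step 4: inserting $F$ at the new positions.* The choice of signs gives $\operatorname{tr}(SE_1)\le-2\delta\lambda\|F\|_1$. By (11), $|\operatorname{tr}(\Theta_1^{-1}E_1)|=o(f^2)$.

The Taylor remainder is $\frac12\operatorname{tr}(WE_1WE_1)$, where $W$ is the inverse of a matrix on the segment. It is at most $\frac12\|W_{JJ}\|_2^2\|E_1\|_F^2\le f^2/36$. Hence
$$L(\Theta_1+E_1)-L(\Theta_1)\le-2\delta\lambda\|F\|_1+\big(\tfrac1{36}+o(1)\big)f^2.\tag{13}$$

*Step 5: the displaced entries.* The remaining change is $\operatorname{tr}\{(S-W)E_2\}$, where $W$ is now the inverse of a matrix on the last segment. We claim that $S-W$, restricted to the at most $4\ell$ positions of $E_2$, has Frobenius norm $O(f)$.

The entries of $S$ at these positions are $O(\lambda)$, which contributes $O(\beta)=O(f)$. Also $\|W-\Theta_1^{-1}\|_F=O(f)$, so it remains to bound $\Theta_1^{-1}$ at these positions. For those in $J\times J$, use (11). For those in $V_1\times V_2$, note that
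$$(\Theta_1^{-1})_{VV}=\{(\Theta_1)_{VV}-R\}^{-1}.$$
In Frobenius norm, this is within $4\|R\|_F=O(f)$ of the block diagonal matrix $\{(\Theta_1)_{VV}\}^{-1}$. This proves the claim. Since $\|E_2\|_F=o(\beta)$, the last change is $o(f^2)$.

The terms in $\|F\|_1$ cancel between (12) and (13). For small $c$ and large $n$, we conclude that
$$L(\sigma\Theta)-L(\Theta)\le-\big(\tfrac1{12}-Cc-o(1)\big)f^2\le-\frac{f^2}{20}\le-\frac{\beta^2}{200}.\qquad∎$$

## References

Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. *J. Multivariate Anal.* 136.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

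Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2.

Fan, J., Feng, Y. and Wu, Y. (2009). Network exploration via the adaptive LASSO and SCAD penalties. *Ann. Appl. Stat.* 3.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9.

Gan, L., Narisetty, N. N. and Liang, F. (2019). Bayesian regularization for graphical models with unequal shrinkage. *J. Amer. Statist. Assoc.* 114. arXiv:1805.02257.

Heinävaara, O., Leppä-aho, J., Corander, J. and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Janková, J. and van de Geer, S. (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* 26. arXiv:1507.02061.

Li, Y., Craig, B. A. and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. *J. Comput. Graph. Statist.* 28.

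Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.

Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *J. Mach. Learn. Res.* 13.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press. arXiv:1011.3027.

Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. *Bayesian Anal.* 7.

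Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. *J. Comput. Graph. Statist.* 20.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.
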